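# Simulate, Average, Trim: Learning Near-Optimal Detectors for Independent Cascades in Noisy Sensor Networks

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Can linear filters learned from simulations detect an outbreak as well as the best possible test? We answer this for independent cascades on an arbitrary directed graph with p nodes, with known transmission rates and known sensor error rates. A simple procedure learns O(p log log p) filters from simulated outbreaks in polynomial time. Given O(log p) times as many sensors, these filters come within δ of what any test can achieve on the cascade with rates reduced by a factor 1−ε, for any fixed ε, δ > 0. A second procedure needs only polynomial dependence on 1/ε in the number of sensors. With polylogarithmically many sensors per node, it runs in polynomial time and comes within a fixed δ of the optimal test at the *same* rates in two cases: for outbreaks with O(log p/log log p) generations, and for all scalings of the rates outside a set of vanishing logarithmic measure. For susceptible–infected epidemics, the reduction in rates becomes a factor 1+O(ε) in detection time.

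**Keywords:** event detection, independent cascades, filter learning, sensor networks, percolation

## 1. INTRODUCTION

A virus spreading through a network may leave only faint evidence at each node. To notice it, a fusion center must pool the reports of many unreliable sensors, without knowing which ones to pool. The infected set is random, and it has exponentially many possible shapes.

Faulkner, Liu and Krause [7] proposed to learn the pooling. They fit a basis to simulated or recorded events, and raise an alarm when some coefficient of the sensor reports is large. Their learned bases beat scan statistics and wavelets on epidemics simulated in the Gnutella network. Their theorems, however, concern a fixed Haar basis and a tree model. The question behind the experiments remained open: how close can a small set of learned linear filters come to the best detector?

There are reasons to expect a large gap. The optimal test averages over all possible outbreaks. Even with one sensor, evaluating its likelihood ratio exactly is as hard as network reliability, which is #P-hard [16]. For other easily simulated events, such as planted submatrices, efficient tests need polynomially stronger signals under the planted clique hypothesis [10].

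We show that independent cascades have no such gap, up to a small slack in the transmission rates. The filters are easy to describe. For each node, average the outbreaks simulated from it. Discard the outbreaks that respond strongly to this average, average again, and repeat O(log log p) times. The main work is to prove that *no test* can find what these filters miss.

Our contributions are:

- **Near-optimal detection on every graph.** With O(log p) times as many sensors, the learned filters match any test for a cascade whose rates are smaller by a fixed factor 1−ε, up to a fixed additive error δ (Theorem 1).
- **Shrinking and removing the slack.** A second algorithm allows ε to vanish as p grows (Theorem 2). The slack disappears for outbreaks with few generations, and for most scalings of the rates (Theorem 3).
- **Detection time.** For susceptible–infected epidemics, with logarithmically many sensors per node, the filters achieve by time (1+3ε)T+1 what any test achieves by time T, up to an additive 3δ (Theorem 4).

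The results are theoretical, and complete proofs are in the appendix.

## 2. PROBLEM STATEMENT

**Cascades.** Let V be the node set of a simple directed graph with $p\ge4$ nodes. Each edge e has a rate $\beta_e\in[0,\infty]$ and is *open* with probability $q_e=1-\exp(-\beta_e)$, independently of the other edges. For $A\subseteq V$, let $K_A$ be the set of nodes reachable from A along open edges, including A. The outbreak with source s is $K=K_s$. This is the independent cascade model [9]. An outbreak has *at most d generations* if each of its nodes is reached from s by an open path with at most d edges.

**Sensors.** A sensor at node u reports whether $u\in K$. Its report is flipped independently with probability $\pi_u\in(0,1/2]$. Under the null hypothesis, no node is infected. Put $a_u=1-2\pi_u$, and let $\mathbf x(A)$ be the vector with entries $a_u1\{u\in A\}$. An unmonitored node has $a_u=0$. We assume that some $a_u$ is positive.

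Unmonitored nodes can serve as latent variables. For example, the latent tree model of [7, 14] is a cascade. If a child differs from its parent with probability $q\le1/2$, give it an edge from an artificial source with probability q, and an edge from its parent with probability $(1-2q)/(1-q)$.

**The benchmark.** Write FPR for a test's false positive rate, and $\mathrm{TPR}_s$ for its probability of detecting an outbreak with source s. Define

$$\mathrm{Adv}_s(\beta)=\sup\,(\mathrm{TPR}_s-\mathrm{FPR}).$$

The supremum is over all tests that use one sensor per node. They may know s and use unlimited computation.

**Filter banks.** Our detector has R independent sensors at each node, with average report $\bar y_u$. It does not know s. A *bank* $\mathcal B$ is a finite set of unit vectors, called filters. The detector raises an alarm when

$$\max_{\mathbf b\in\mathcal B}\ \sum_u b_u(\bar y_u-\pi_u)>\tau. \tag{1}$$

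Unlike [7], we do not require orthogonal filters. The number R measures the loss against the benchmark.

The regime of interest is that of weak sensors, for example $a_u=p^{-0.1}$. There, polylogarithmically many reports say almost nothing about any single node.

## 3. DETECTING CASCADES

Throughout, $\varepsilon,\delta,\alpha\in(0,1/2]$. Our detectors are trained and evaluated at the true rates β. Their detection probability includes the randomness of training. Running times count arithmetic operations and random draws.

**THEOREM 1.** *Fix ε and δ. For every graph, all rates β and all error rates π, Algorithm 1 learns $O(p\log\log p)$ filters from $O(p^2\log p\log\log p)$ simulated outbreaks, in polynomial time. With $R=O(\log(p/\alpha))$, rule (1) satisfies*

$$\mathrm{FPR}\le\alpha,\qquad \mathrm{TPR}_s\ \ge\ \mathrm{Adv}_s((1-\varepsilon)\beta)-\delta\quad\text{for every source } s. \tag{2}$$

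*The implied constants depend only on ε and δ. The constant in R is $(1/\delta)^{O(1/\varepsilon)}$.*

The theorem assumes nothing about degrees, geometry, sparsity or subcriticality. Averaging (2) gives the same guarantee for a random source with any distribution.

The constant grows quickly as ε shrinks. Our second algorithm moves this cost from sensors to computation.

**THEOREM 2.** *For every graph, all rates β and all error rates π, Algorithm 2 achieves (2) with*

$$R=\mathrm{poly}(1/\varepsilon,\ 1/\delta,\ \log(p/\alpha)).$$

*Its training time and number of filters are at most $\mathrm{poly}(p)\cdot(1/\delta)^{O(\varepsilon^{-1}\log\log p)}$.*

**Comparison at the same rates.** In two broad situations, the factor 1−ε can be dropped.

**THEOREM 3.** *The following hold for either algorithm and every source s.*

*(a) If $\varepsilon\le1/(4d)$, then*

$$\mathrm{TPR}_s\ge\mathrm{Adv}_s(\beta)-\delta-\mathbb P[\text{the outbreak has more than } d \text{ generations}].$$

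*(b) There is a set $\Theta_s\subset(0,\infty)$ with $\int_{\Theta_s}d\theta/\theta\le2\varepsilon/\delta$ such that, for every $\theta\notin\Theta_s$, the detector trained and evaluated at rates θβ satisfies*

$$\mathrm{TPR}_s\ge\mathrm{Adv}_s(\theta\beta)-2\delta.$$

For fixed δ and α, take ε of order $\log\log p/\log p$ in Theorem 2. The detector then runs in polynomial time with polylogarithmic R. Part (a) covers outbreaks with $O(\log p/\log\log p)$ generations, and the exceptional set in part (b) has vanishing logarithmic measure. Polylogarithmically many generations can be handled in quasipolynomial time.

**The logarithmic factor.** We calibrate τ by Hoeffding's inequality and a union bound, as does [7]. For banks calibrated this way, the growth of R in Theorem 1 is optimal up to a factor log log p.

**PROPOSITION 1.** *Fix α, ε and C. There is a sequence of two-generation cascades with $\mathrm{Adv}_s((1-\varepsilon)\beta)\to1$ for which the following holds. If $R=o(\log p/\log\log p)$, then every rule (1) with $N\le p^C$ filters and $\tau\ge\sqrt{\ln(N/\alpha)/(2R)}$ has $\mathrm{TPR}_s\le\alpha+o(1)$.*

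**Why the filters suffice.** By the second moment method, outbreaks are undetectable if the weighted overlap of two independent copies has a small exponential moment. Percolation theory bounds such moments in terms of *mean* outbreaks, at the price of slightly reduced rates [17].

Ordinary means are not enough here. They can be dominated by giant outbreaks that are already detected, and then they say nothing about the remaining ones. We need trimmed means, but trimming destroys the independence of the edges. Lemma 1 handles this by bounding exponential moments on an arbitrary family of node sets closed under taking subsets. Lemma 2 places the missed outbreaks in such a family, and the trimmed means control that family.

## 4. FILTER BANK LEARNING

Both algorithms produce nonnegative filters. Both also include the coordinate vector of every node with $a_u>0$. They use the parameters

$$k=\lceil1/\varepsilon\rceil,\qquad \eta=(\delta/16)^k,\qquad \Lambda=k\mu.$$

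The response level μ and an upper bound N on the bank size are specified below for each algorithm.

**Averaging.** The routine AVERAGE(U, W) takes a sampler for a random set U and an accuracy $W\le1$. It draws $\lceil2pW^{-2}\ln(16pN/\delta)\rceil$ independent samples and computes the fraction $f_u$ that contain u. It sets

$$\hat h_u=a_u\left(f_u+\frac{W}{2\sqrt p}\right)$$

and returns $\hat{\mathbf h}/\|\hat{\mathbf h}\|$.

Let $\mathbf h=\mathbb E\,\mathbf x(U)$. By Hoeffding's inequality, each $f_u$ is within $W/(2\sqrt p)$ of its mean, except with probability $\delta/(8pN)$. So with probability at least $1-\delta/8$, all of the at most N calls satisfy

$$\hat{\mathbf h}\ge\mathbf h\ \text{ coordinatewise},\qquad \|\hat{\mathbf h}-\mathbf h\|\le W. \tag{3}$$

**Trimming outbreaks.** For the first algorithm, set

$$\mu^2=\frac{\varepsilon\delta^2\eta}{1152\,k},\qquad J=\lceil\log_2\log_2(\sqrt p/\Lambda)\rceil,\qquad N=p(J+2).$$

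> **Algorithm 1.** For each node v and each $j=0,\dots,J$:
>
> 1. To sample $U_{v,j}$, simulate $K_v$. Return $K_v$ if $\langle\mathbf b_{v,i},\mathbf x(K_v)\rangle\le\Lambda$ for all $i<j$. Otherwise return ∅.
> 2. Add $\mathbf b_{v,j}=\mathrm{AVERAGE}(U_{v,j},\Lambda)$ to the bank.

**Trimming the graph.** The second algorithm deletes the nodes that lead to strong responses in stored simulations. Set

$$J=\lceil\log_2\log_2p\rceil,\qquad I=\lceil\eta^{-1}\ln(16J/\delta)\rceil,\qquad N=3pI^J,$$

$$H=\ln(16N/\delta),\qquad D=5JH/\delta^2,\qquad \mu=\varepsilon/(400D).$$

A *context* is a sequence $c=(i_1,\dots,i_j)\in\{1,\dots,I\}^j$ with $0\le j\le J$. Write $c|r$ for its first r entries.

> **Algorithm 2.** Draw independent edge configurations $\omega^{r,i}$ at rates β, for $r\le J$ and $i\le I$. Then, for each context $c=(i_1,\dots,i_j)$ in order of length, and each node v:
>
> 1. To sample $U_{v,c}$, perform rounds $r=1,\dots,j$. In round r, mark each node u independently with probability $1-\exp(-a_u\,b_{v,c|(r-1)}(u)/(\Lambda J))$. Let $X_r$ be the set of nodes that reach a round-r mark in $\omega^{r,i_r}$, including the marked nodes.
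> 2. Delete $X_1\cup\dots\cup X_j$. The sample is a fresh outbreak from v in the remaining graph, or ∅ if v was deleted.
> 3. Add $\mathbf b_{v,c}=\mathrm{AVERAGE}(U_{v,c},1)$ to the bank.

Each sample uses new marks and a new outbreak. The configurations $\omega^{r,i}$ stay fixed.

## 5. IMPLEMENTATION

### 5.1 Offline Training

Algorithm 1 never inspects the graph. It needs only the sensor error rates and a simulator that can be started at any node. Different nodes can be trained in parallel. Algorithm 2 also needs the graph and its rates. Neither algorithm solves an optimization problem.

### 5.2 Online Detection

**Selecting the threshold.** Define the *level* of a set by

$$\ell(A)=\max_{\mathbf b\in\mathcal B}\langle\mathbf b,\mathbf x(A)\rangle.$$

Because the filters are nonnegative, ℓ is monotone and $\ell(A\cup A')\le\ell(A)+\ell(A')$. Choose

$$\tau=\mu/2,\qquad R=\lceil2\mu^{-2}\ln(4N/(\alpha\delta))\rceil.$$

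Given K, the statistic of filter **b** has mean $\langle\mathbf b,\mathbf x(K)\rangle$. By Hoeffding's inequality, it deviates by μ/2 in a given direction with probability at most $\exp(-R\mu^2/2)$. Hence

$$\mathrm{FPR}\le\alpha,\qquad \mathrm{TPR}_s\ge\mathbb P[\ell(K)>\mu]-\delta/4. \tag{4}$$

**Detection time.** In a susceptible–infected epidemic, edge e has a Poisson clock of finite rate $\beta_e$. When the clock rings, an infected tail infects the head permanently. The epidemic starts from s at time 0. At each integer time, every sensor gives an independent noisy report of its node's current state.

Let $\mathrm{Adv}_{s,T}$ be the best value of $\mathrm{TPR}_s-\mathrm{FPR}$ using one sensor per node at times $1,\dots,T$. In this model, reducing the rates is the same as slowing time. We can therefore compare detectors on the same epidemic.

**THEOREM 4.** *Fix ε and δ. For every graph with total rate $B=\sum_e\beta_e$ and every given integer $T\ge1$, a bank of linear filters can be trained in time polynomial in p, T and 1+B with the following properties. It uses $O(\log(pT(1+B)/\alpha))$ sensors per node. It reads $\lceil\varepsilon T\rceil$ consecutive rounds of reports, ending by time $(1+3\varepsilon)T+1$. It satisfies*

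$$\mathrm{FPR}\le\alpha,\qquad \mathrm{TPR}_s\ge\mathrm{Adv}_{s,T}-3\delta\quad\text{for every } s.$$

If the start time is unknown, the test can be run on a sliding window. Then α bounds the false alarm probability at each step.

## 6. RELATED WORK

**Sparsifying bases.** The idea of learning rule (1) from simulated events is due to Faulkner, Liu and Krause [7]. Singh, Nowak and Calderbank [14] analyze hierarchical wavelets for latent trees. Sharpnack, Krishnamurthy and Singh [13] analyze spanning tree wavelets for patterns with a small cut. These guarantees depend on sparsity in a chosen basis. Ours compares the learned detector with the optimal test for each individual network.

**Structured detection.** Detection thresholds are known for paths in trees and lattices [5] and for geometric clusters [4]. General bounds for families of sets appear in [2], and for arbitrary sets of Gaussian mean shifts in [1]. Elimelech and Huleihel [6] treat arbitrary planted subgraphs, where they find evidence of computational gaps. Our Lemma 4 uses the standard overlap formula for the second moment, as in [2, 5], together with conditioning on a good event.

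**Epidemic detection.** Milling et al. [12] and Meirom et al. [11] give efficient tests that separate epidemics from random illness, under conditions on the graph and the outbreak. Zou et al. [18] obtain asymptotically optimal delays for events that spread slowly relative to sampling. Sridhar and Poor [15] find optimal rates for locating the source of a deterministic cascade on trees and lattices. We know of no earlier efficient detector with a guarantee like (2) for random cascades on all graphs.

**Percolation.** The closest technique is Vanneuville's [17]. He compares reducing the edge probabilities with conditioning a cluster to avoid random marks, known as a ghost field. The unrestricted case of Lemma 1 is essentially his argument. Our addition is the extension to arbitrary families closed under subsets. Lemma 2 uses sprinkling [3], the classical device of exposing the edges in two stages.

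## 7. CONCLUSIONS

For independent cascades with known parameters, linear filters learned from simulations are close to optimal on every graph. The cost is a logarithmic factor in sensors, a small additive error, and a small slack in the rates. The slack can be removed for shallow outbreaks and for most scalings of the rates. For susceptible–infected epidemics it becomes a short delay.

We have not removed the slack for deep outbreaks at exceptional scalings, where detectability changes sharply. We also do not know whether an efficient nonlinear rule can avoid the logarithmic factor.

## APPENDIX

We use Harris's inequality [8]: two decreasing events of independent Bernoulli variables have nonnegative correlation.

Fix a source s. Write the true edge configuration as $\omega=\omega^-\cup\xi$, where $\omega^-$ and ξ are independent, with rates $(1-\varepsilon)\beta$ and $\varepsilon\beta$. Let $K^-\subseteq K$ be the outbreak in $\omega^-$. Its edge probabilities $q_e^-=1-(1-q_e)^{1-\varepsilon}$ satisfy

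$$(1-\varepsilon)q_e\ \le\ q_e^-\ \le\ \frac{(1-\varepsilon)q_e}{1-\varepsilon q_e}. \tag{5}$$

Both bounds follow from $(1-q)^t\le1-tq$ for $t\in(0,1)$.

Paths are simple, may consist of one node, and are identified with their node sets when convenient. For a family $\mathcal G$ of node sets, define

$$g_{\mathcal G}(v,u)=\mathbb P[\text{at rates }\beta,\text{ some open path from } v \text{ to } u \text{ belongs to }\mathcal G].$$

For weights $w_u\ge0$, put $w(A)=\sum_{u\in A}w_u$.

### Four lemmas

**LEMMA 1.** *Let $\mathcal G$ be closed under taking subsets. If $\sum_u g_{\mathcal G}(v,u)w_u\le m\le\varepsilon$ for every v, then*

$$\mathbb E\left[(e^{w(K^-)}-1)\,1\{K^-\in\mathcal G\}\right]\le\frac m{1-m}.$$

*Proof.* Assume $\mathcal G$ is nonempty. Explore $K^-$ one edge at a time. A state $(A,F)$ consists of the set A of nodes found so far and the set F of untested edges from A to its complement. To start, let $A=\emptyset$ and let F contain one artificial, always open edge into s. Stop when $F=\emptyset$ or $A\notin\mathcal G$.

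To define a potential, take an auxiliary edge configuration at rates β. Independently, mark each node u with probability $1-e^{-w_u}$. Call a path γ *bad for A* if it is open in the auxiliary configuration, avoids A, ends at a mark, and satisfies $A\cup\gamma\in\mathcal G$.

Let $S(A,F)$ be the event that no path bad for A starts at the head of an auxiliary open edge of F. Its probability is positive, since there may be no marks. Set

$$M(A,F)=\begin{cases}e^{w(A)}/\mathbb P[S(A,F)] & \text{if } A\in\mathcal G,\\ 1&\text{otherwise.}\end{cases}$$

We show that M is a supermartingale along the exploration.

Suppose that $A\in\mathcal G$ and that the next edge f has head v. Let $S_v$ be the event that no path bad for A starts at v. Every bad path belongs to $\mathcal G$, so a union bound over its endpoint gives $\mathbb P[S_v]\ge1-m$. Put

$$\Psi_0=\mathbb P[S(A,F\setminus f)],\qquad \Psi_1=\mathbb P[S(A,F\setminus f)\cap S_v].$$

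Conditioning on the auxiliary state of f gives

$$\Psi:=\mathbb P[S(A,F)]=q_f\Psi_1+(1-q_f)\Psi_0.$$

The events $S(A,F\setminus f)$ and $S_v$ are decreasing in the edges and marks. Harris's inequality therefore gives $(1-\varepsilon)\Psi_0\le\Psi_1\le\Psi_0$.

If f is closed in $\omega^-$, the new potential is $e^{w(A)}/\Psi_0$.

If f is open in $\omega^-$, the new state is $(A',F')$ with $A'=A\cup\{v\}$. We claim that the new potential is at most $e^{w(A)}/\Psi_1$. This is immediate if $A'\notin\mathcal G$. If $A'\in\mathcal G$, then

$$S(A,F\setminus f)\cap S_v\ \subseteq\ \{v\text{ is unmarked}\}\cap S(A',F'). \tag{6}$$

To verify (6), consider the three ways the right side can fail:

- If v is marked, the one-node path v is bad for A.
- A path bad for $A'$ that is entered through an edge of $F\setminus f$ is also bad for A.
- A path bad for $A'$ that is entered from v becomes bad for A when v is prepended.

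The event $S(A',F')$ does not depend on the mark at v. So (6) gives $\Psi_1\le e^{-w_v}\mathbb P[S(A',F')]$, which proves the claim.

Let $q^*=q_f\Psi_1/\Psi$. Since $\Psi_1\ge(1-\varepsilon)\Psi_0$, inequality (5) gives $q_f^-\le q^*$. Since also $\Psi_1\le\Psi_0$,

$$\frac{q_f^-}{\Psi_1}+\frac{1-q_f^-}{\Psi_0}\ \le\ \frac{q^*}{\Psi_1}+\frac{1-q^*}{\Psi_0}\ =\ \frac1\Psi .$$

Thus M is a supermartingale. Its initial value is at most $1/(1-m)$, and the exploration has boundedly many steps. Its final value is always at least 1, and it equals $e^{w(K^-)}$ when $K^-\in\mathcal G$. Taking expectations and subtracting 1 proves the lemma. □

Fix a nonnegative bank. Call A *tame* if a fresh cascade at rates β, started from all of A, satisfies

$$\mathbb P[\ell(K_A)\le\Lambda]\ge\eta.$$

Subsets of tame sets are tame.

**LEMMA 2.** $\mathbb P[\ell(K)\le\mu\text{ and }K^-\text{ is not tame}]\le\delta/16.$

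*Proof.* Condition on $K^-=A$, and put $\varphi=\mathbb P[\ell(K)\le\mu\mid K^-=A]$. The conditioning concerns only edges of $\omega^-$ with tails in A. It forces all edges leaving A to be closed in $\omega^-$.

Let ζ be the restriction of ω to edges with both ends outside A. Let $\Gamma(\xi,\zeta)$ consist of A together with all nodes reachable in ζ from the head of a ξ-open edge leaving A. By considering the last exit of a path from A, we see that $K=\Gamma(\xi,\zeta)$. The conditioning does not change the joint law of ξ and ζ.

Take independent copies $\xi_1,\dots,\xi_k$ of ξ, and keep the same ζ. By Jensen's inequality over ζ, all k sets $\Gamma(\xi_i,\zeta)$ have level at most μ with probability at least $\varphi^k$. On this event, their union has level at most $k\mu=\Lambda$.

That union is $\Gamma(\xi_1\cup\dots\cup\xi_k,\zeta)$. Its edges leaving A have rates $k\varepsilon\beta\ge\beta$, so it stochastically dominates a fresh $K_A$. Hence $\mathbb P[\ell(K_A)\le\Lambda]\ge\varphi^k$.

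If A is not tame, it follows that $\varphi<\eta^{1/k}=\delta/16$. Average over A. □

**LEMMA 3.** *Let $\mathbf h_0\ge\dots\ge\mathbf h_J\ge0$ coordinatewise, with $\|\mathbf h_0\|\le\sqrt p$. Let each $\hat{\mathbf h}_j$ satisfy (3) for $\mathbf h_j$ with the same $W\le1$, and put $\mathbf b_j=\hat{\mathbf h}_j/\|\hat{\mathbf h}_j\|$. Suppose that $\langle\mathbf b_j,\mathbf h_{j+1}\rangle\le W$ for all $j<J$, and that $2^J\ge\log_2(\sqrt p/W)$. Then $\mathbf h_J\le6W\,\mathbf b_J$ coordinatewise.*

*Proof.* Since $0\le\mathbf h_{j+1}\le\hat{\mathbf h}_j$,

$$\|\mathbf h_{j+1}\|^2\le\langle\hat{\mathbf h}_j,\mathbf h_{j+1}\rangle\le W\|\hat{\mathbf h}_j\|.$$

So $\rho_j=\|\hat{\mathbf h}_j\|/W$ satisfies $\rho_{j+1}\le\sqrt{\rho_j}+1$. Put $z=\sqrt p/W\ge1$. Then $\rho_0\le3z$, and induction gives $\rho_j\le3z^{2^{-j}}$. Hence $\rho_J\le6$, and $\mathbf h_J\le\hat{\mathbf h}_J=W\rho_J\mathbf b_J$. □

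Fix a bank that includes the coordinate filters, and let $\mu\le1/2$. Call a family $\mathcal A$ *hidden* if its members have level at most μ and, for every $A'$ with $\ell(A')\le\mu$,

$$\mathbb E\left[\left(e^{24\langle\mathbf x(K^-),\mathbf x(A')\rangle}-1\right)1\{K^-\in\mathcal A\}\right]\le\delta^2/4. \tag{7}$$

Write $\mathrm{err}(\mathcal A)=\mathbb P[\ell(K)\le\mu,\ K^-\notin\mathcal A]$.

**LEMMA 4.** *If $\mathcal A$ is hidden, then*

$$\mathrm{Adv}_s((1-\varepsilon)\beta)\le\mathbb P[\ell(K)>\mu]+2\,\mathrm{err}(\mathcal A)+\delta/4.$$

*If also $\varepsilon\le1/(4d)$, then $\mathrm{Adv}_s(\beta)$ is at most the same right side plus the probability that K has more than d generations.*

*Proof.* Let $L_A$ be the likelihood ratio of a fixed outbreak A against the null, with one sensor per node. If $\ell(A)\le\mu$, the coordinate filters ensure that $a_u\le1/2$ on A. Therefore

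$$\mathbb E_0[L_AL_{A'}]=\prod_{u\in A\cap A'}\left(1+\frac{4a_u^2}{1-a_u^2}\right)\le e^{6\langle\mathbf x(A),\mathbf x(A')\rangle}.$$

Let Y be either $K^-$ or K. Suppose that E is an event of the edge configurations on which $\ell(Y)\le\mu$, and that

$$\mathbb E\left[\left(e^{6\langle\mathbf x(Y),\mathbf x(A')\rangle}-1\right)1_E\right]\le\delta^2/4\quad\text{whenever }\ell(A')\le\mu. \tag{8}$$

Put $L=\mathbb E[1_EL_Y]$, where the average is over the edges. Then $\mathbb E_0L\le1$. Expanding the variance with two independent copies of $(Y,E)$ gives $\mathrm{Var}_0L\le\delta^2/4$. For any test ψ with values in [0,1],

$$\mathbb E_1\psi-\mathbb E_0\psi\ \le\ \mathbb P[E^c]+\mathrm{Cov}_0(\psi,L)\ \le\ \mathbb P[E^c]+\delta/4.$$

For the first statement, take $Y=K^-$ and $E=\{K^-\in\mathcal A\}$. Then (7) implies (8), and $\mathbb P[E^c]\le\mathbb P[\ell(K)>\mu]+\mathrm{err}(\mathcal A)$.

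For the second, take $Y=K$. Let E be the event that $\ell(K)\le\mu$, that K has at most d generations, and that $\mathbb P[K^-\in\mathcal A\mid\omega]\ge1/2$. By Markov's inequality, the first condition holds and the third fails with probability at most $2\,\mathrm{err}(\mathcal A)$. It remains to check (8).

Given ω, each open edge lies in $\omega^-$ with probability at least 1−ε, by (5). So an open path with at most d edges survives with probability at least 3/4. On E, every $u\in K$ therefore satisfies

$$\mathbb P[u\in K^-,\ K^-\in\mathcal A\mid\omega]\ge1/4.$$

Put $Z=24\langle\mathbf x(K^-),\mathbf x(A')\rangle1\{K^-\in\mathcal A\}$. On E we have $6\langle\mathbf x(K),\mathbf x(A')\rangle\le\mathbb E[Z\mid\omega]$. By Jensen's inequality, the left side of (8) is at most $\mathbb E[e^Z-1]$, which is the left side of (7). □

### Proofs of the main results

**A common reduction.** For each algorithm we construct a family $\mathcal A$, depending on the training, such that

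$$\mathbb P[\mathcal A\text{ is not hidden}]\le\delta/4,\qquad \mathbb E\,\mathrm{err}(\mathcal A)\le\delta/8. \tag{9}$$

Average Lemma 4 over the training, using $\mathrm{Adv}\le1$ when $\mathcal A$ is not hidden. This gives

$$\mathrm{Adv}_s((1-\varepsilon)\beta)\le\mathbb P[\ell(K)>\mu]+3\delta/4.$$

Together with (4), this proves (2). The second statement of Lemma 4 proves Theorem 3(a) in the same way. The resource bounds follow by substituting the parameters of Sections 4 and 5.2. So it suffices to prove (9).

**Proof of Theorem 1.** Fix the learned bank. Let $\mathcal G$ be the family of tame sets, and let $\mathcal A=\{A\in\mathcal G:\ell(A)\le\mu\}$. Since $K^-\subseteq K$, Lemma 2 gives $\mathrm{err}(\mathcal A)\le\delta/16$. We show that $\mathcal A$ is hidden whenever (3) holds for all calls.

First we prove that

$$\eta\,g_{\mathcal G}(v,u)\le\mathbb P[u\in K_v,\ \ell(K_v)\le\Lambda]. \tag{10}$$

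List the tame paths from v to u that can be open, as $\gamma_1,\gamma_2,\dots$. Condition on $\gamma_i$ being open. Then $K_v=K_{\gamma_i}$, and the latter set does not depend on the edges of $\gamma_i$. So the event $\ell(K_v)\le\Lambda$ has conditional probability at least η.

This event is decreasing, and so is the event that no earlier path on the list is open. By Harris's inequality,

$$\mathbb P[\gamma_i\text{ is the first open path},\ \ell(K_v)\le\Lambda]\ \ge\ \eta\,\mathbb P[\gamma_i\text{ is the first open path}].$$

Summing over i gives (10).

Put $\mathbf h_{v,j}=\mathbb E\,\mathbf x(U_{v,j})$, with the filters held fixed. These vectors decrease in j, and trimming ensures $\langle\mathbf b_{v,j},\mathbf h_{v,j+1}\rangle\le\Lambda$. Lemma 3 gives $\mathbf h_{v,J}\le6\Lambda\,\mathbf b_{v,J}$.

An outbreak of level at most Λ is never trimmed. So the right side of (10) is at most $\mathbb P[u\in U_{v,J}]$.

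Now let $\ell(A')\le\mu$, and set $w_u=24a_u^21\{u\in A'\}$. For every v,

$$\sum_ug_{\mathcal G}(v,u)w_u\ \le\ \frac{24}\eta\langle\mathbf h_{v,J},\mathbf x(A')\rangle\ \le\ \frac{144\Lambda\mu}\eta\ =\ \frac{\varepsilon\delta^2}8.$$

Lemma 1 with $m=\varepsilon\delta^2/8$ gives (7). This proves (9). □

**Proof of Theorem 2.** Let $\ell_r$ be the level computed from all filters whose contexts have length at most r. For a full context $c=(i_1,\dots,i_J)$, define

$$\mathcal G_c=\{A:\ \ell_{r-1}(K_A(\omega^{r,i_r}))\le\Lambda\ \text{ for } r=1,\dots,J\}.$$

Here $K_A(\omega^{r,i})$ is the set reachable from A in $\omega^{r,i}$. Each $\mathcal G_c$ is closed under subsets. Let $\mathcal A$ consist of the sets of level at most μ that lie in some $\mathcal G_c$.

*Step 1: the error.* Fix A. If A is tame for the final bank, then it is tame for each $\ell_{r-1}$, because $\ell_{r-1}\le\ell$. The function $\ell_{r-1}$ is independent of $\omega^{r,1},\dots,\omega^{r,I}$. So the probability that A is tame for $\ell_{r-1}$, yet fails the round-r condition for every i, is at most

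$$(1-\eta)^I\le\frac\delta{16J}.$$

If every round has a successful index, then A lies in some $\mathcal G_c$. Sum over r, apply this to $A=K^-$, which is independent of the training, and add Lemma 2. The result is $\mathbb E\,\mathrm{err}(\mathcal A)\le\delta/8$.

*Step 2: the means contract.* Put $\mathbf h_{v,c}=\mathbb E\,\mathbf x(U_{v,c})$, with the stored configurations and filters held fixed. Extending a context deletes more nodes, so $\mathbf h_{v,(c,i)}\le\mathbf h_{v,c}$.

Fix v, a context c of length $j<J$, and an index i. Condition on $\mathbf b=\mathbf b_{v,c}$, which is independent of $\omega'=\omega^{j+1,i}$. Let X be the set deleted in round j+1. Let U be a fresh outbreak from v with only X deleted. We can couple U to contain $U_{v,(c,i)}$.

For a fixed set $X_0$, the event $X=X_0$ depends only on the marks and on the edges of $\omega'$ with heads in $X_0$. Given X, the edges of $\omega'$ with both ends outside X therefore keep their original law. So U has the same law as the outbreak from v in $\omega'$ with X deleted.

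That outbreak equals $K_v(\omega')$ if $K_v(\omega')$ contains no mark, and is empty otherwise. Write $y(A)=\langle\mathbf b,\mathbf x(A)\rangle/(\Lambda J)$. A fixed set A has no mark with probability $e^{-y(A)}$. Hence

$$\mathbb E\,e^{y(U)}\le1+\mathbb E\left[e^{y(K_v)}e^{-y(K_v)}\right]=2.$$

By Jensen's inequality, $\mathbb E\exp(\langle\mathbf b,\mathbf h_{v,(c,i)}\rangle/(\Lambda J))\le2$. Our parameters give $\Lambda JH=k\varepsilon\delta^2/2000\le1$. By Markov's inequality,

$$\mathbb P[\langle\mathbf b_{v,c},\mathbf h_{v,(c,i)}\rangle>1]\le2e^{-H}=\frac\delta{8N}.$$

So with probability at least $1-\delta/4$, all these inner products are at most 1 and (3) holds for all calls. Assume this from now on. Lemma 3 with $W=1$ gives $\mathbf h_{v,c}\le6\mathbf b_{v,c}$ for every v and every full context c.

*Step 3: the family is hidden.* Suppose the fresh configuration used for $U_{v,c}$ contains an open path $\gamma\in\mathcal G_c$ from v to u. Choose such a path without looking at the marks. It escapes deletion in round r exactly when $K_\gamma(\omega^{r,i_r})$ has no round-r mark. By the definition of $\mathcal G_c$, this has probability at least $e^{-1/J}$. The rounds use independent marks, so

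$$g_{\mathcal G_c}(v,u)\le e\cdot\mathbb P[u\in U_{v,c}].$$

Let $\ell(A')\le\mu$ and $w_u=24a_u^21\{u\in A'\}$. For every v,

$$\sum_ug_{\mathcal G_c}(v,u)\,Dw_u\ \le\ 24eD\langle\mathbf h_{v,c},\mathbf x(A')\rangle\ \le\ 144eD\mu\ \le\ \varepsilon.$$

Apply Lemma 1 to each $\mathcal G_c$ with weights Dw. Each resulting bound is at most $\varepsilon/(1-\varepsilon)\le1$. Put $Z=w(K^-)1\{K^-\in\mathcal A\}$ and sum over the $I^J$ full contexts:

$$\mathbb E\,e^{DZ}\le1+I^J\le e^H.$$

Since $D\ge1$, Jensen's inequality gives $\mathbb E\,e^Z\le e^{H/D}\le e^{\delta^2/5}\le1+\delta^2/4$. This is (7), so (9) holds. □

**Proof of Theorem 3.** Part (a) follows from (9) by the common reduction.

For (b), note that each $L_A$ is increasing in the reports, because $\pi_u\le1/2$. So the optimal test, which thresholds an average of the $L_A$, is increasing. Raising the rates stochastically increases the reports under the alternative and leaves the null unchanged.

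Hence $F(z)=\mathrm{Adv}_s(e^z\beta)$ is nondecreasing, with values in [0,1]. With $\kappa=-\ln(1-\varepsilon)\le2\varepsilon$,

$$\int_{-\infty}^\infty\big(F(z)-F(z-\kappa)\big)\,dz\le\kappa.$$

The integrand exceeds δ on a set of measure at most $2\varepsilon/\delta$. Outside that set, apply (2) at the rates $e^z\beta$. □

**Proof of Theorem 4.** Let $K(t)$ be the infected set at time t. Put $T'=T/(1-\varepsilon)$ and $Q=\lceil(1+BT')^2/\delta\rceil$. Build a cascade on $V\times\{0,\dots,Q\}$ as follows:

- Join $(u,j-1)$ to $(u,j)$ with rate ∞.
- For each original edge uv, join $(u,j-1)$ to $(v,j)$ with rate $\beta_{uv}T'/Q$.
- Attach T leaves to $(u,Q)$ with rate ∞, each with error rate $\pi_u$. Leave all other nodes unmonitored.

Split $[0,T']$ into Q equal slots. Some slot contains two clock rings with probability at most $(BT')^2/(2Q)\le\delta$. Otherwise, the last layer of the cascade from $(s,0)$ equals $K(T')$. In the same way, with rates multiplied by 1−ε, the last layer can be coupled to equal $K(T)$ except with probability δ.

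The optimal test for times $1,\dots,T$ is increasing, and $K(t)\subseteq K(T)$ for $t\le T$. Its detection probability can therefore only rise if all T reports describe $K(T)$. So the layered cascade at reduced rates has advantage at least $\mathrm{Adv}_{s,T}-\delta$.

Apply Theorem 1 to the layered cascade. It uses $R_0=O(\log(pT(1+B)/\alpha))$ reports per leaf, that is, $R_0T$ reports per original node. When these reports describe $K(T')$, its detection probability is at least $\mathrm{Adv}_{s,T}-3\delta$.

Collect the reports from $\lceil R_0/\varepsilon\rceil$ sensors per node, at the $\lceil\varepsilon T\rceil$ integer times starting from $\lceil T'\rceil$. They describe supersets of $K(T')$, which can only help a rule with nonnegative filters. The null distribution is unchanged. The last report arrives by time $T'+\varepsilon T+1\le(1+3\varepsilon)T+1$. □

**Proof of Proposition 1.** Join an unmonitored source to n unmonitored hubs, each with rate $\beta_0=1/(\sqrt n\ln^2n)$. Give each hub $\nu=\lceil40\ln\ln n\rceil$ leaves, joined with rate ∞ and observed with error rate 1/4. Then $p=n(\nu+1)+1$.

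Consider the number of hubs for which most leaves report 1. By Hoeffding's inequality, each majority is wrong with probability at most $e^{-\nu/8}\le\ln^{-5}n$. At the reduced rates, an outbreak raises the mean of this count by order $\sqrt n/\ln^2n$. Its variance is $O(n/\ln^5n)$ under both hypotheses. Chebyshev's inequality gives $\mathrm{Adv}_s((1-\varepsilon)\beta)\to1$.

Now consider rule (1) at the true rates. It suffices to treat $\tau=\sqrt{\ln(N/\alpha)/(2R)}$. Fix a unit filter **b**. Let $c_i$ be the sum of its entries on the leaves of hub i, divided by $\sqrt\nu$, so that $\sum_ic_i^2\le1$. Let $Y_i$ indicate that hub i is infected, and put

$$\sigma=2R\tau\sqrt\nu=\sqrt{2R\nu\ln(N/\alpha)}=o(\ln n).$$

Hoeffding's lemma and a Chernoff bound with parameter $4R\tau$ show that this filter fires with probability at most

$$\frac\alpha N\ \mathbb E\exp\Big(\sigma\sum_ic_iY_i\Big).$$

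The $Y_i$ are independent, with a common mean at most $\beta_0$. Also, $e^{\sigma c}-1\le\sigma|c|+c^2e^\sigma$ for $|c|\le1$. So the logarithm of the expectation is at most $\beta_0(\sigma\sqrt n+e^\sigma)=o(1)$, uniformly in **b**. A union bound over the N filters gives $\mathrm{TPR}_s\le\alpha+o(1)$. □
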